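# How many generalized projections are needed for best approximation from a subspace of $L_p$?

Claude

*Autonomous unpublished manuscript*

**Abstract**

By the generalized decomposition theorem, the metric projection onto a closed subspace $L$ of a reflexive, strictly convex and smooth Banach space is obtained from one generalized projection onto $L^\perp$. We ask how many generalized projections onto $L$ itself are needed. In real $L_p[0,1]$, $1<p<\infty$, $p\ne2$, the least worst-case mean error on the unit ball after $N$ adaptively chosen projections has the exact order $N^{-\min(p,2)/|p-2|}$. The order is the same when the two projections exchange roles. Only projections are counted, and discrete randomization is allowed. We also show that this order of approximation of the metric projection is unattainable for closed convex cones.

*Keywords:* Metric projection; Generalized projection; Generalized decomposition theorem; Square function; Optimal recovery

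## 1. Introduction

In a Hilbert space, the projections onto a closed convex cone $K$ and onto its polar $K^0$ carry the same information, because of Moreau's formula [12]
$$x=P_Kx+P_{K^0}x .$$
In a reflexive, strictly convex and smooth Banach space, Alber [3] replaced this formula by
$$x=P_Kx+J^{-1}\Pi_{K^0}Jx,$$
where $J$ is the duality mapping and $\Pi$ is the generalized projection. An extension to convex functions is given in [6]. Song and Cao [17] used Alber's formula to compute $P_K$ from one value of $\Pi_{K^0}$, and then discussed when $P_Kx=\Pi_Kx$.

These two topics suggest a question. If we can evaluate $\Pi_K$ instead of $\Pi_{K^0}$, how many evaluations are needed to find $P_Kx$ to a given accuracy? For a subspace $L$, this asks how many best approximations from $L^\perp$ are needed for one best approximation from $L$.

We answer the question for subspaces of $L_p[0,1]$, $1<p<\infty$, $p\neq2$. If coin tosses are allowed and only projections are counted, the optimal mean error after $N$ evaluations has the order
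$$N^{-\alpha(p)},\qquad \alpha(p)=\begin{cases}p/(2-p),&1<p<2,\\ 2/(p-2),&2<p<\infty.\end{cases}$$

We know of no published treatment of this question. Iterative methods for both projections onto subspaces described by a linear operator are given in [16]. The best applicable rates that we know come from accelerated convex minimization with restarts [13,7,8], whose rates are essentially optimal for black-box objectives [11]. In our problem they give the smaller exponents
$$\frac{3p-2}{2(2-p)}\quad(p<2),\qquad \frac{p+2}{p(p-2)}\quad(p>2).$$
A related reduction, between regression problems with different exponents and with bounds depending on the dimension, appears in [2].

Several of our tools have antecedents. Choosing points in nested convex sets is the problem studied in [4], with a different cost. The two corrections in Lemma 3.1 are modelled on adaptive regularization [9] and on the pathwise Doob inequality [1]. Random signs were combined with Burkholder's theory in online learning in [10]. The lower bounds follow the resisting-oracle principle [14].

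Section 3 shows that points can be chosen successively in nested convex subsets of $L_p$ so that the square function of their increments stays bounded. Section 4 uses this to construct the method. Section 5 proves that its order is optimal and that no method reaches this order on cones.

## 2. Preliminaries

Let $X$ be a real reflexive, strictly convex and smooth Banach space, and let $K\subset X$ be a nonempty closed convex cone. The points $P_Kx$ and $\Pi_Kx$ minimize, over $y\in K$, the functions $\|x-y\|$ and $\|x\|^2-2\langle Jx,y\rangle+\|y\|^2$, respectively. A point $c\in K$ equals $\Pi_Kx$ exactly when $Jx-Jc\in K^0$ and $\langle Jx-Jc,c\rangle=0$. The decomposition theorem ([3]; [17, Theorem 3.1]) states that
$$\Pi_{K^0}Jx=J(x-P_Kx),\qquad P_{K^0}\xi=\xi-J\Pi_KJ^{-1}\xi\qquad(x\in X,\ \xi\in X^*).\tag{1}$$

A *deterministic method with $N$ calls* is given $x$, but not $K$. It chooses $y_1,\dots,y_N\in X$ in turn and receives the answers $\Pi_Ky_k$. Each $y_k$, and also the final output, is an arbitrary function of $x$ and the earlier answers. A *method* is a probability distribution on a countable set of deterministic methods. Put
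$$e_N(X)=\inf_{\text{methods}}\ \sup_{L,\ \|x\|\le1}\ \mathbb E\,\|\text{output}-P_Lx\|,$$
where $K=L$ runs over all closed subspaces. Define $e_N^*(X)$ by exchanging $P$ and $\Pi$, and $e_N^{\rm cone}(X)$ by admitting all closed convex cones.

By (1), a call of $P_{L^\perp}$ is equivalent to a call of $\Pi_L$. Hence **$e_N^*(X^*)$ is the optimal error for recovering $J(x-P_Lx)$ from $N$ calls of $\Pi_L$.**

From now on $X=L_p=L_p(\mu)$ with $1<p<\infty$, $p\ne2$. The conjugate of an exponent $s$ is $s'$, and
$$q=p',\qquad r=\min(p,2),\qquad R=\max(p,2),\qquad \lambda=\frac1r-\frac1R .$$
Thus $r'=\max(q,2)$, $\alpha(p)=1/(\lambda R)$ and $\alpha(q)=1/(\lambda r')$. The constants implied by $\lesssim$ and $\asymp$ depend only on the exponents.

Put $\varphi_s(t)=|t|^{s-1}\operatorname{sgn}t$ and $\varphi=\varphi_p$. For $\xi\in L_q$, define $\pi_K\xi$ by
$$\varphi(\pi_K\xi)=J\Pi_KJ^{-1}\xi .$$
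A call of $\pi_K$ is equivalent to a call of $\Pi_K$, and we work with $\pi_K$. Since $\varphi(c)=\|c\|^{p-2}Jc$, the point $c=\pi_K\xi$ is characterized by
$$c\in K,\qquad \xi-\varphi(c)\in K^0,\qquad\langle\xi-\varphi(c),c\rangle=0.\tag2$$
For a subspace $L$, this says that $c\in L$ and $\xi-\varphi(c)\in L^\perp$.

We use the uniform convexity inequality [18]
$$\|u-v\|^R\lesssim\tfrac1R\|u\|^R-\tfrac1R\|v\|^R-\|v\|^{R-2}\langle Jv,u-v\rangle\qquad(u,v\in L_p).\tag3$$
Put $j(z)=\|z\|^{r-2}Jz$ and $j(0)=0$. The same inequality in $L_q$, taken at $v=j(z)$, reads
$$\|g-j(z)\|^{r'}\lesssim\tfrac1r\|z\|^r+\tfrac1{r'}\|g\|^{r'}-\langle g,z\rangle\qquad(z\in L_p,\ g\in L_q).\tag4$$

We also need some standard scalar estimates.

**Lemma 2.1.** *Let $1<s<\infty$ and $\omega(a,t)=(|a|+|t|)^{s-2}t^2$, with $\omega(0,0)=0$. For real $a,t,v$ and every $\varepsilon>0$,*
$$\tfrac1s|a+t|^s-\tfrac1s|a|^s-\varphi_s(a)t\asymp(\varphi_s(a+t)-\varphi_s(a))t\asymp\omega(a,t)\asymp\omega(a+t,t),\tag5$$
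$$|\varphi_s(a+t)-\varphi_s(a)|\,|v|\le\varepsilon\,\omega(a,t)+C_{s,\varepsilon}\,\omega(a,v).\tag6$$

**Proof.** By homogeneity and compactness, both $\int_0^1|a+yt|^{s-2}dy$ and $\int_0^1(1-y)|a+yt|^{s-2}dy$ are comparable to $(|a|+|t|)^{s-2}$. Taylor's formula and the relation $|a|+|t|\asymp|a+t|+|t|$ give (5).

The left side of (6) is therefore comparable to $\psi(|t|)|v|$, where $\psi(y)=(|a|+y)^{s-2}y$ is increasing. If $|v|\le\eta|t|$, this product is at most $\eta\,\omega(a,t)$. Otherwise it is at most $\psi(|v|/\eta)|v|\le C_{s,\eta}\,\omega(a,v)$. Take $\eta$ small. $\square$

In Sections 4 and 5, $\omega$ is formed with $s=p$.

## 3. Selections with bounded square function

Let $1<s<\infty$, $s\ne2$. For real numbers $t_0=0,t_1,t_2,\dots$ put
$$h_k=t_k-t_{k-1},\qquad S_k=\Big(\sum_{i=1}^kh_i^2\Big)^{1/2},\qquad \chi_k=\varphi_s\big(\max_{0\le i\le k}t_i\big)+\varphi_s\big(\min_{0\le i\le k}t_i\big).$$
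Let $\theta_0=0$, and for $k\ge1$ let
$$\theta_k=\begin{cases}\varphi_s(t_k)+S_{k-1}^{s-2}\,t_k,&s>2,\\ \varphi_s(t_k)+\kappa\chi_{k-1},&s<2.\end{cases}$$

**Lemma 3.1.** *If $\kappa=\kappa(s)>0$ is small enough, then for all $n$*
$$|\theta_n|^{s'}+S_n^s\lesssim\sum_{k=1}^n(\theta_k-\theta_{k-1})t_k .$$

**Proof.** Put $\omega_k=\omega(t_{k-1},h_k)$. The identity
$$(\varphi_s(b)-\varphi_s(a))b=\tfrac1{s'}(|b|^s-|a|^s)+\big[\tfrac1s|b|^s-\tfrac1s|a|^s-\varphi_s(a)(b-a)\big]$$
and (5) give, for some $c_s>0$,
$$\sum_{k=1}^n(\varphi_s(t_k)-\varphi_s(t_{k-1}))t_k\ge\tfrac1{s'}|t_n|^s+c_s\sum_{k=1}^n\omega_k.\tag7$$

Suppose that $s>2$. The numbers $W_0=0$, $W_k=S_{k-1}^{s-2}$ are nondecreasing, so
$$(W_kt_k-W_{k-1}t_{k-1})t_k\ge\tfrac12W_kt_k^2-\tfrac12W_{k-1}t_{k-1}^2+\tfrac12W_{k-1}h_k^2 .$$
Since $\omega_k\ge|h_k|^s$, the sum in the lemma is at least a positive multiple of
$$|t_n|^s+\sum_{k=1}^n(W_{k-1}h_k^2+|h_k|^s).$$
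With $h_0=0$, we have $S_k^{s-2}\lesssim W_{k-1}+|h_{k-1}|^{s-2}+|h_k|^{s-2}$. Hence
$$S_n^s\le\frac s2\sum_{k=1}^nS_k^{s-2}h_k^2\lesssim\sum_{k=1}^n(W_{k-1}h_k^2+|h_k|^s).$$
The bound $|\theta_n|\lesssim(|t_n|+S_n)^{s-1}$ finishes this case.

Suppose that $s<2$. The sum in the lemma equals the left side of (7) plus
$$\kappa\sum_{k=1}^{n-1}(\chi_k-\chi_{k-1})t_k+\kappa\sum_{k=1}^{n-1}(\chi_k-\chi_{k-1})h_{k+1}.$$
If the running maximum or minimum changes at step $k$, its new value is $t_k$. Applying (7) to these two running sequences shows that the first term is at least $(\kappa/s')\max_{k<n}|t_k|^s$.

Moreover, $|\chi_k-\chi_{k-1}|\le|\varphi_s(t_k)-\varphi_s(t_{k-1})|$. Thus (5) and (6), with $a=t_k$, give
$$|(\chi_k-\chi_{k-1})h_{k+1}|\lesssim\omega_k+\omega_{k+1}.$$
For small $\kappa$, the whole sum is therefore at least a positive multiple of $m^s+\sum\omega_k$, where $m=\max_{k\le n}|t_k|$. Finally, $|\theta_n|\lesssim m^{s-1}$ and
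$$S_n^s\le\Big((3m)^{2-s}\sum\omega_k\Big)^{s/2}\lesssim m^s+\sum\omega_k.\qquad\square$$

We fix such a $\kappa$, and apply these definitions pointwise to sequences of functions.

**Theorem 3.1.** *Let $1<s<\infty$, $s\ne2$, and let $Q_1\supset Q_2\supset\cdots$ be nonempty bounded closed convex subsets of $L_s(\mu)$. One can select $u_k\in Q_k$, depending only on $Q_1,\dots,Q_k$, so that for all $n$*
$$\Big\|\Big(\sum_{k=1}^{n-1}(u_{k+1}-u_k)^2\Big)^{1/2}\Big\|_s\lesssim\operatorname{diam}Q_1 .$$

**Proof.** After translation and scaling, we may assume that $0\in Q_1$ and $\operatorname{diam}Q_1=1$. Put $u_0=0$, and form $S_k,\chi_k,\theta_k$ from $t_k=u_k$. Let $u_k$ minimize on $Q_k$ the continuous, coercive, strictly convex functional
$$\tfrac1s\|u\|^s+\tfrac12\int S_{k-1}^{s-2}u^2\quad(s>2),\qquad\tfrac1s\|u\|^s+\kappa\int\chi_{k-1}u\quad(s<2).$$
Its derivative at $u_k$ is $\theta_k$. Since $u_{k+1}\in Q_k$, we have $\langle\theta_k,u_{k+1}-u_k\rangle\ge0$. Integrating Lemma 3.1 and summing by parts gives
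$$\|\theta_n\|_{s'}^{s'}+\|S_n\|_s^s\lesssim\langle\theta_n,u_n\rangle-\sum_{k=1}^{n-1}\langle\theta_k,u_{k+1}-u_k\rangle\le\|\theta_n\|_{s'}.$$
As $s'>1$, both terms on the left are bounded. $\square$

## 4. The approximation of the metric projection

The main step is to separate a known convex set from the unknown space $L^\perp$. The number of calls is inversely proportional to the margin, whatever the value of $p$.

**Theorem 4.1.** *Let $Q\subset L_q$ be closed and convex with diameter at most $1$, and let $0<\gamma\le1$. There is a procedure, depending on $Q$ and $\gamma$ but not on the closed subspace $L$, which uses at most $C_p/\gamma$ calls of $\pi_L$ and coin tosses and has the following property. Suppose that some $d\in L$ satisfies*
$$\|d\|\le1,\qquad\langle g,d\rangle\ge\gamma\quad\text{for all }g\in Q.\tag8$$
*Then, with probability at least $1/2$, the span $U$ of the answers satisfies $Q\cap U^\perp=\emptyset$. If $p<2$, the procedure is deterministic and (8) guarantees this conclusion.*

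**Proof.** Throughout, $U\subset L$ is the span of the answers received so far. Every selection is made by Theorem 3.1. The procedure stops after $n$ rounds, or earlier if it has to select from an empty set. In the analysis we assume (8).

*Case $p<2$.* Put $b_0=0$. In round $k$, select $g_k\in Q\cap U^\perp$ and call
$$b_k=\pi_L(g_1+\dots+g_k-\kappa\chi_{k-1}).$$
Here $\chi_k,S_k,\theta_k$ are formed from $t_k=b_k$, with $s=p$. By (2), $\theta_k$ agrees on $L$ with $g_1+\dots+g_k$.

Suppose that $Q\cap U^\perp\neq\emptyset$ after $n$ rounds, and select $g_{n+1}$ in this set. Since $g_k$ annihilates $b_i$ for $i<k$, Lemma 3.1 gives
$$\|\theta_n\|_q^q+\|S_n\|_p^p\lesssim\sum_{k=1}^n\langle g_k,b_k\rangle=\sum_{k=1}^n\langle g_k-g_{k+1},b_k-b_{k-1}\rangle\lesssim\|S_n\|_p .$$
The last step uses the pointwise Cauchy–Schwarz inequality, Hölder's inequality and Theorem 3.1. It follows that $\|\theta_n\|_q\lesssim1$, and hence $n\gamma\le\langle\theta_n,d\rangle\lesssim1$. This is impossible if $n$ is a large multiple of $1/\gamma$.

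*Case $p>2$.* A call at $\xi$ also reveals the element $\xi-\varphi(\pi_L\xi)$ of $L^\perp$. Let $V$ be the span of the elements revealed so far, and put
$$Y=\{u\in L_p:\ \|u\|\le1,\ \langle g,u\rangle\ge\gamma\text{ for all }g\in Q\}.$$
The decreasing sets $Y\cap V^\perp$ all contain $d$. Start with $\ell_0=u_0=z_0=0$. Round $k$ has five steps.

1. Select $u_k\in Y\cap V^\perp$. Put $w_k=z_{k-1}+u_k-u_{k-1}$ and $a_k=\ell_{k-1}+w_k$.
2. With one call, find $z_k=a_k-\pi_L(\varphi(a_k))$. Put $\nu_k=\varphi(a_k)-\varphi(a_k-z_k)$.
3. Select $g_k\in Q\cap U^\perp$.
4. With one call, find $h_k=\pi_L(\varphi(\ell_{k-1})+g_k)-\ell_{k-1}$. Put $\rho_k=\varphi(\ell_{k-1}+h_k)-\varphi(\ell_{k-1})$.
5. Select $\tilde g_k\in Q\cap U^\perp$. Then toss a fair sign $\varepsilon_k$ and put $\ell_k=\ell_{k-1}+\varepsilon_kh_k$.

Theorem 3.1 is applied to two sequences: $u_1,u_2,\dots$ in $L_p$, and $g_1,\tilde g_1,g_2,\tilde g_2,\dots$ in $L_q$.

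Let $T\le n$ be the number of completed rounds. Define $u_{T+1}$ as in step 1, and put $v_k=u_{k+1}-u_k$. Since $p>2$ and $\|u_1\|\le1$,
$$\sum_{k=0}^T\|v_k\|^p\le\Big\|\Big(\sum_{k=0}^Tv_k^2\Big)^{1/2}\Big\|^p\lesssim1.\tag9$$

By induction, $h_k,\ell_k\in U$ at the end of round $k$. Also,
$$u_k-z_k=(u_{k-1}-z_{k-1})+\pi_L(\varphi(a_k))-\ell_{k-1},$$
so $u_k-z_k\in U$ before $g_k$ is selected. Furthermore, $\nu_k$ and $g_k-\rho_k$ belong to $V\subset L^\perp$ before $u_{k+1}$ is selected. For $k\le T$, these facts give
$$\langle\rho_k,h_k\rangle=\langle g_k-\tilde g_k,h_k\rangle,\tag{10}$$
$$\langle\nu_k,z_k\rangle=\langle\nu_k,u_k\rangle=-\langle\nu_k,v_k\rangle,\tag{11}$$
$$\gamma\le\langle g_k,u_{k+1}\rangle=\langle\rho_k,u_{k+1}\rangle=\langle\rho_k,v_k+z_k\rangle.\tag{12}$$
With sums and maxima over $1\le k\le T$ (and equal to zero if $T=0$), set
$$A_1=\sum\int\omega(\ell_{k-1},h_k),\quad A_2=\sum\int\omega(a_k,z_k),\quad S=\Big(\sum h_k^2\Big)^{1/2},\quad m=\max|\ell_k| .$$

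We first bound $A_1$ and $m$. Put $h_k=0$ and $\ell_k=\ell_T$ for $k>T$. The event $\{k\le T\}$ and the function $h_k$ depend only on $\varepsilon_1,\dots,\varepsilon_{k-1}$. Thus, at almost every point of the measure space, $(\ell_k)$ is a real martingale on a finite probability space.

By the inequalities of Doob and Burkholder [5], the $p$th moments of the maximum and of the square function of a martingale are at most a constant times the $p$th moment of its last term. Integrating these inequalities and using (5), we get
$$\mathbb E\|m\|^p+\mathbb E\|S\|^p\lesssim\mathbb E\|\ell_n\|^p\lesssim\mathbb EA_1 .$$
On the other hand, (5), (10) and Theorem 3.1 give $A_1\lesssim\|S\|$. Hence $\mathbb EA_1\lesssim(\mathbb EA_1)^{1/p}$, and so
$$\mathbb EA_1+\mathbb E\|m\|^p\lesssim1.\tag{13}$$

Next we bound $A_2$ for each outcome of the tosses. Since $|z_k|^p\le\omega(a_k,z_k)$ and $w_k=z_{k-1}+v_{k-1}$,
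$$\sum\|w_k\|^p\lesssim1+A_2.\tag{14}$$
By (5), (11) and (6) with small $\varepsilon$, we have $A_2\lesssim\sum\int\omega(a_k,v_k)$. Also,
$$\omega(a_k,v_k)\lesssim m^{p-2}v_k^2+|w_k|^{p-2}v_k^2+|v_k|^p .$$
Hölder's inequality, (9) and (14) now give $A_2\lesssim\|m\|^{p-2}+(1+A_2)^{1-2/p}$. Therefore
$$A_2\lesssim1+\|m\|^{p-2}.\tag{15}$$

Finally, sum (12) and apply (6):
$$T\gamma\lesssim A_1+\sum\int\omega(\ell_{k-1},v_k)+\sum\int\omega(\ell_{k-1},z_k).$$
The first sum is $\lesssim1+\|m\|^{p-2}$ by (9). The second is $\lesssim1+A_2$ by (14), because
$$\omega(\ell_{k-1},z_k)\lesssim\omega(a_k,z_k)+|w_k|^p .$$
By (13) and (15), $\gamma\,\mathbb ET\lesssim1$. If $n$ is a large multiple of $1/\gamma$, then $T<n$ with probability at least $1/2$. On this event $Q\cap U^\perp=\emptyset$. $\square$

**Theorem 4.2.** *Let $1<p<\infty$, $p\ne2$, and $N\ge1$. There is a method with $N$ calls which, for every closed subspace $L\subset L_p(\mu)$ and every $\|x\|\le1$, returns $a\in L$ such that*
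$$\mathbb E\|a-P_Lx\|\lesssim N^{-\alpha(p)},\qquad\mathbb E\|J(x-a)-J(x-P_Lx)\|\lesssim N^{-\alpha(q)}.$$
*For $p<2$ the method is deterministic.*

**Proof.** Put $c=P_Lx$, $F(a)=\frac1r\|x-a\|^r$ and $\mathcal E(a)=F(a)-F(c)$. Let $a\in L$ satisfy $\|x-a\|\le1$. We claim that
$$\|a-c\|\le C_1\mathcal E(a)^{1/R},\qquad\|J(x-a)-J(x-c)\|\lesssim\mathcal E(a)^{1/r'}.\tag{16}$$
For the first estimate, apply (3) to $x-a$ and $x-c$. The linear term vanishes, and the remaining difference is at most $\mathcal E(a)$, since $t^{R-1}\le t^{r-1}$ on $[0,1]$.

For the second, take $z=x-a$ and $g=j(x-c)\in L^\perp$ in (4), whose right side is then $\mathcal E(a)$. It remains to note that $Jz=\|j(z)\|^{r'-2}j(z)$, and that $g\mapsto\|g\|^{r'-2}g$ is Lipschitz on the unit ball.

Given such an $a$ and $0<\Delta\le1$, we define a *trial at level $\Delta$*. Let
$$Q=\Big\{g\in L_q:\ \langle g,a\rangle=0,\ \ \langle g,x\rangle-\tfrac1{r'}\|g\|^{r'}\ge F(a)-\tfrac\Delta4\Big\}.$$
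This closed convex set is known without any further call. By (4) with $z=x-a$, its diameter is at most $C_2\Delta^{1/r'}$. We may assume that $C_1,C_2\ge1$. Run the procedure of Theorem 4.1 on $Q/(C_2\Delta^{1/r'})$ with
$$\gamma=\frac{\Delta^{1-1/R-1/r'}}{4C_1C_2}=\frac{\Delta^\lambda}{4C_1C_2}.$$
Then let $a^+$ be the best approximation to $x$ from the known subspace $U+\mathbb Ra$. The trial costs $\lesssim\Delta^{-\lambda}$ calls, and $F(a^+)\le F(a)$ always holds.

We claim that if $\mathcal E(a)\le\Delta$, then $\mathcal E(a^+)\le3\Delta/4$ with probability at least $1/2$. We may assume that $\mathcal E(a)>\Delta/2$. For $g\in Q$, Young's inequality gives
$$F(c)\ge\langle g,x-c\rangle-\tfrac1{r'}\|g\|^{r'}\ge F(a)-\tfrac\Delta4-\langle g,c-a\rangle .$$
So $\langle g,c-a\rangle\ge\Delta/4$. By (16), the vector $d=(c-a)/(C_1\Delta^{1/R})$ satisfies (8) for the rescaled set. Thus $Q\cap U^\perp=\emptyset$ with probability at least $1/2$.

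On this event, consider $g=j(x-a^+)$. It annihilates $U$ and $a$, and
$$\langle g,x\rangle-\tfrac1{r'}\|g\|^{r'}=F(a^+).$$
Since $g\notin Q$, we obtain $F(a^+)<F(a)-\Delta/4$. This proves the claim.

Now put $\Delta_i=(3/4)^i$ and start at $a=0$, where $\mathcal E(0)\le1$. For $i=0,\dots,I-1$, perform $I-i$ successive trials at level $\Delta_i$, replacing $a$ by $a^+$ each time. The number of calls is
$$\lesssim\sum_{i<I}(I-i)\Delta_i^{-\lambda}\lesssim\Delta_I^{-\lambda}.$$
The probability that $i$ is the first level which fails to achieve $\mathcal E\le\Delta_{i+1}$ is at most $2^{-(I-i)}$. In that case the final value of $\mathcal E$ is at most $\Delta_i$. Therefore
$$\mathbb E\,\mathcal E(a)\le\Delta_I+\sum_{i<I}2^{-(I-i)}\Delta_i\le3\Delta_I .$$
Taking the largest $I\ge0$ permitted by $N$ calls gives $\mathbb E\,\mathcal E(a)\lesssim N^{-1/\lambda}$. Now use (16) and Jensen's inequality. $\square$

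## 5. The exact order, and a lower bound for cones

A *sign* on a measurable set $E\subset[0,1]$ is a function of mean zero which equals $\pm1$ on $E$ and vanishes elsewhere. By Lyapunov's convexity theorem [15, Theorem 5.5], for any finitely many integrable functions there is a sign on $E$ orthogonal to all of them.

**Theorem 5.1.** *For $1<p<\infty$, $p\ne2$, and all $N\ge1$,*
$$e_N(L_p[0,1])\asymp e_N^*(L_p[0,1])\asymp N^{-\min(p,2)/|p-2|}.$$

**Proof.** The upper bounds follow from Theorem 4.2, applied to $p$ and to $q$, and from the description of $e_N^*$ in Section 2. For the lower bounds, we show that recovering $P_Lx$ and $J(x-P_Lx)$ entails errors $\gtrsim N^{-\alpha(p)}$ and $\gtrsim N^{-\alpha(q)}$, respectively.

*The subspace.* Let $M=\Lambda N$, where the integer $\Lambda=\Lambda(p)$ will be large. Put
$$\delta=M^{-\alpha(p)},\qquad\text{so that}\qquad\delta^R=(\delta/M)^r=M^{-1/\lambda}.$$
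Divide $[0,1]$ into intervals $G_1,\dots,G_M,H_1,\dots,H_M$ of equal length, and put $G=\bigcup G_i$, $H=\bigcup H_i$. Let $B=H$ if $p>2$, and $B=G$ if $p<2$. For signs $\sigma_i$ on $G_i$ and $\tau_i$ on $H_i$, define
$$d_i=\sigma_i+\sigma_{i+1}+\tau_i-\tau_{i+1},\qquad L^{(k)}=\operatorname{span}\{d_1,\dots,d_k\},\qquad L=L^{(M-1)}.$$
Fix $\sigma_1,\tau_1$ in advance, and put $x=1_B+\delta\tau_1$. For large $\Lambda$ we have $\|x\|\le1$.

If $c=\sum_{i\le k}c_id_i$, then $\varphi(c)$ equals $\varphi(c_k)(\sigma_{k+1}-\tau_{k+1})$ on $G_{k+1}\cup H_{k+1}$ and vanishes on the later intervals. Thus $\varphi(c)$ annihilates $d_i$ for every $i>k$. By (2),
$$\pi_L\xi=\pi_{L^{(k)}}\xi\quad\text{if }\xi\text{ annihilates }\sigma_i,\tau_i\text{ for all }i>k.\tag{17}$$

*The choice of signs.* Given a method, take finitely many of its deterministic methods with total probability at least $1/2$, and run them simultaneously on $x$. When they have made their $k$th calls, choose $\sigma_{k+1},\tau_{k+1}$ orthogonal to every functional submitted so far, and answer with $\pi_{L^{(k)}}$. After the $N$th calls, choose the remaining signs orthogonal to all submitted functionals.

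Call the resulting subspace $L^+$. Let $L^-$ be obtained by reversing $\sigma_i,\tau_i$ for all $i\ge N+2$. By (17), the answers given are correct for both $L^+$ and $L^-$. Each of the chosen deterministic methods therefore has the same output for both. Hence, for one of the two subspaces, the mean error is at least a quarter of the distance between the two targets.

*The distance between the targets.* For $c=\sum c_id_i$, with $c_0=c_M=0$, write
$$x-c=1_B-w,\qquad w=\sum_{i=1}^M(u_i\sigma_i+v_i\tau_i).$$
Here $u_i=c_i+c_{i-1}$, $v_1=c_1-\delta$, and $v_i=c_i-c_{i-1}$ for $i\ge2$. The norm $\|x-c\|$ depends only on the coefficients $c_i$. So $c^\pm=P_{L^\pm}x$ have the same coefficients.

Since $\int_Bw=0$, (5) gives
$$\|x-c\|^p-\|1_B\|^p\asymp\int\omega(1_B,w).\tag{18}$$
For the coefficients $c_i=\delta(1-i/M)$, $1\le i\le M$, we have $|u_i|\le2\delta$ and $v_i=-\delta/M$. The right side of (18) is then $\lesssim\delta^R+(\delta/M)^r=2(\delta/M)^r$. On $H$ we have $\omega(1_B,w)\ge|w|^r$. The optimal coefficients therefore satisfy
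$$\frac1M\sum_i|v_i|^r\lesssim(\delta/M)^r,\qquad\text{and hence}\qquad|c_k-\delta|=\Big|\sum_{i\le k}v_i\Big|\lesssim\delta\,(k/M)^{1/r'}.$$
These constants do not depend on $\Lambda$. Fix $\Lambda$ so large that $c_k\ge\delta/2$ for $1\le k\le2N+1$.

Now $|c^+-c^-|=2|u_i|\ge2\delta$ on $G_i$ for $N+2\le i\le2N+1$. These intervals have total length $1/(2\Lambda)$, so
$$\|c^+-c^-\|\gtrsim\delta\asymp N^{-\alpha(p)}.$$

Put $z^\pm=x-c^\pm$. By (18), $2^{-1/p}\le\|z^+\|=\|z^-\|\le1$. On $H_i$, $i\ge N+2$, the function $|\varphi(z^+)-\varphi(z^-)|$ equals $|\varphi(1+v_i)-\varphi(1-v_i)|$ if $p>2$, and $2|v_i|^{p-1}$ if $p<2$. In both cases it is $\gtrsim|v_i|^{r-1}$. Moreover,
$$\sum_{i\ge N+2}|v_i|\ge c_{N+1}\ge\delta/2 .$$
Since $(r-1)q>1$, Jensen's inequality gives
$$\|Jz^+-Jz^-\|_q\gtrsim(\delta/M)^{r-1}=M^{-1/(\lambda r')}\asymp N^{-\alpha(q)}.\qquad\square$$

The decomposition (1) has the same form for cones as for subspaces. The cost of passing from $\Pi_K$ to $P_K$, however, is strictly greater for cones.

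**Theorem 5.2.** *Let $\beta(p)=2p/(4-p^2)$ for $1<p<2$, and $\beta(p)=1/(p-2)$ for $2<p<\infty$. Then $\beta(p)<\alpha(p)$ and*
$$e_N^{\rm cone}(L_p[0,1])\gtrsim N^{-\beta(p)} .$$

**Proof.** The comparison of exponents is immediate. Use the sets $G_i,H,B$ of the previous proof, with $M=\Lambda N$ for a new large constant $\Lambda$. Put $A=[0,1]\setminus B$ and $x=1$.

Let $\sigma_i$ be a sign on $G_i$. This time, let $\tau_1,\dots,\tau_M$ be signs on the whole of $H$ which are independent for normalized measure on $H$. Each $\tau_k$ can still be chosen orthogonal to finitely many given functions: apply Lyapunov's theorem on each atom generated by its predecessors.

For a small constant $\varepsilon=\varepsilon(p)>0$, put
$$\delta=\varepsilon M^{-\beta(p)},\qquad\eta=M^{1/2}\delta^{R/r}.$$
Since $\beta(p)=r(R+2)/(2(R^2-r^2))$, we have
$$\eta^R=\varepsilon^{(R^2-r^2)/r}\,\delta^r/M.\tag{19}$$
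In particular, we may assume that $\delta,\eta\le1/4$. Let $K^{(k)}$ be the convex cone generated by $f_1,\dots,f_k$, where
$$f_i=1_A+2\delta(\sigma_1+\dots+\sigma_{i-1})+\delta\sigma_i+\eta\tau_i,$$
and let $K=K^{(M)}$.

Let $c=\sum_{i\le k}m_if_i$ be a convex combination. On $G_k$ we have $c=1_A+\delta m_k\sigma_k$, and on $H$ we have $|c-1_A|\le\eta$. Averaging over the two values of $\sigma_k$, and over those of $\tau_k$, gives in both ranges of $p$
$$\delta\langle\varphi(c),\sigma_k\rangle\gtrsim m_k\delta^r/M,\qquad\eta\langle\varphi(c),\tau_k\rangle\lesssim m_k\eta^R .$$
Also, $\varphi(c)$ annihilates $\sigma_i,\tau_i$ for $i>k$. By (19), if $\varepsilon$ is small, then
$$\langle\varphi(c),f_i-f_k\rangle=\langle\varphi(c),\delta\sigma_k-\eta\tau_k\rangle\ge0\qquad(i>k).$$
By homogeneity, this holds for all $c\in K^{(k)}$.

Suppose that $\xi$ annihilates $\sigma_i,\tau_i$ for all $i\ge k$, and let $c=\pi_{K^{(k)}}\xi$. Then
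$$\langle\xi-\varphi(c),f_i\rangle\le\langle\xi-\varphi(c),f_k\rangle\le0\qquad(i>k),$$
so $c=\pi_K\xi$ by (2). We choose the signs as before, fixing $\sigma_k,\tau_k$ after the $k$th calls and answering with $\pi_{K^{(k)}}$. Reversing the signs with index greater than $N$ produces two cones $K^\pm$ with the same answers. It remains to show that $\|P_{K^+}x-P_{K^-}x\|\gtrsim\delta$.

Write $c=t\sum m_if_i$, with $t\ge0$, $m_i\ge0$ and $\sum m_i=1$. The norm $\|x-c\|$ depends only on these coefficients. Since $\int_Bc=0$,
$$\|x-c\|^p-\|1_B\|^p\asymp\int\omega(1_B,c-1_A).$$
For $t=1$ and $m_i=1/M$, the right side is $\lesssim\delta^R+(\eta M^{-1/2})^r=2\delta^R$. The optimal $c$ therefore satisfies
$$\int_A|c-1|^p\lesssim\delta^R,\qquad\int_H|c-1_A|^r\lesssim\delta^R .$$
The mean of $c$ on $A$ is $t$, so the first bound gives $t\ge1/2$ for small $\varepsilon$. On $H$, the function $c-1_A$ is a constant plus $t\eta\sum m_i\tau_i$. By symmetry and Khintchine's inequality, the second bound gives
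$$\Big(\sum m_i^2\Big)^{1/2}\lesssim\delta^{R/r}/\eta=M^{-1/2},$$
with a constant independent of $\Lambda$. For large $\Lambda$, it follows that $\sum_{i\le2N}m_i\le1/2$.

The coefficient of $\sigma_i$ in $c$ is then at least $\delta/2$ for every $i\le2N$. Thus the two projections differ by at least $\delta$ on $G_{N+1}\cup\dots\cup G_{2N}$, which has measure $1/(2\Lambda)$. $\square$

**Remark.** Theorem 5.2 shows that no method valid for all closed convex sets can attain the order in Theorem 4.2. The linear structure enters our method in step 5 of Theorem 4.1, where an increment may be reversed without leaving $L$, and in each trial, where the search restarts from $c-a\in L$. For $p>2$, we have not determined whether the optimal order of $e_N(L_p[0,1])$ can be reached without coin tosses.
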